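\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{pro}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\title{Pace and Offload: A Sharp Threshold on the Number of Identical Helpers for Deterministic Online Offloading}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A task node offloads indivisible tasks to helper nodes that never interrupt them. We ask how many helpers keep the long-term latency near optimal when the task sequence may change arbitrarily. The helpers are identical, each processing time lies in $[1,P]$ and is known when the task is generated, and tasks may be held before offloading. The benchmark is the offline preemptive optimum on $m$ helpers. Earlier strategies with a constant ratio use $O(m\log P)$ helpers. We prove that $\Theta(m\sqrt{\log P})$ helpers are necessary and sufficient, with or without randomization. For deterministic strategies, fixed $m$ and $P\to\infty$, we find the exact threshold $\kappa_m\sqrt{\ln P}$, where $\kappa_m^2=2\sum_{q=1}^m 1/\ln(1+1/q)$. With $1+\varepsilon$ times this many helpers the ratio tends to one, and with $1-\varepsilon$ times this many it is at least $\exp(\Omega(\sqrt{\log P}))$. If every task must enter a FIFO queue at once, the requirement rises to $\Theta(m\log P)$, and the myopic minimum-latency rule needs $\Omega(m\sqrt P)$.
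\end{abstract}

\section{Introduction}

Fog computing lets a weak device hand its tasks to nearby helper nodes. A task usually runs in one piece, so a long task occupies its helper and delays the short ones that follow. Whether this risk is worth taking depends on tasks that have not yet been generated.

Zhu, Liu, Jin and Luo \cite{zhu} posed the problem of minimizing the long-term latency of such a system when its statistics change abruptly. They replaced it by a myopic problem, in which each task seeks the node of least expected latency, and treated that problem with discounted UCB. They also observed in simulation that the myopic choice need not minimize the long-term latency. Later work on learning in queues bounds the regret against random routing \cite{choudhury} or the queue lengths under restricted variation of the rates \cite{yang}. We return to the long-term objective and allow the tasks to change without restriction.

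In this form the problem is online non-preemptive minimization of total flow time. Without extra resources the competitive ratio is polynomial in the number $T$ of tasks \cite{geng}. One must therefore reject tasks \cite{lucarelli} or deploy more helpers. Phillips, Stein, Torng and Wein \cite{pstw} showed in 1997 that $O(m\log P)$ machines give a constant ratio against $m$ machines, where $P$ is the ratio of the largest size to the smallest. To our knowledge this has not been improved, and it is the bound quoted in \cite{lucarelli,geng}. For $m=1$ and $K$ machines, Epstein and van Stee \cite{evs} obtained the ratio $1+2\min\{P,T\}^{1/K}$ and proved it optimal up to a constant factor for each constant $K$. Their guarantee also becomes constant only when $K$ is logarithmic.

We determine how many helpers are needed when they are identical, sizes are known at generation, and tasks may be held. First, we locate the exact threshold $\kappa_m\sqrt{\ln P}$ for deterministic strategies against the preemptive optimum, for each fixed $m$. Above it, an online strategy that never preempts is asymptotically optimal. Second, we give a short algorithm with ratio $12$ on $O(m\sqrt{\log P})$ helpers, uniformly in $m$. This order is necessary even for randomized strategies and a non-preemptive benchmark. The algorithm extends to heterogeneous nodes whose processing times are known only within a bounded factor. Third, we quantify the cost of offloading immediately and of the myopic reduction.

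Some ingredients are borrowed. Using the completion times of a simulated preemptive schedule goes back to \cite{psw}, and simulating one fast machine to \cite{cmns}. Machines reserved for successively smaller tasks, and adversaries that nest time scales, appear in \cite{evs}. Our bound on overflowing work is in the spirit of the John--Nirenberg inequality \cite{jn}.

Section \ref{sec:model} gives the model, and Section \ref{sec:alg} gives the algorithm and the guarantees. Section \ref{sec:cmp} treats immediate offloading, and Section \ref{sec:con} concludes. The longer proofs are in the Appendix.

\noindent{\it Notations}: The \emph{volume} $V(\mathcal A)$ of a set $\mathcal A$ of tasks is the sum of their sizes, and $V$ is the volume of all tasks. We write $L:=\ln P$.

\section{System Model}\label{sec:model}

\subsection{Network Model}

One task node is served by $K$ identical helpers. Task $j\in\{1,\dots,T\}$ is generated at time $r_j\ge0$. Its \emph{size} $p_j\in[1,P]$ is its processing time. Transmission delays are ignored. We assume the following.
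\begin{itemize}
\item AS-1: The times and sizes are arbitrary. Task $j$ and its size are revealed at time $r_j$.
\item AS-2: Each helper serves a FIFO queue without interruption. Its \emph{backlog}, i.e.\ its unfinished work, is visible to the task node.
\item AS-3: The task node may hold a task before offloading it.
\end{itemize}
AS-1 includes the case of one task per slot studied in \cite{zhu}, with any number of changes in the task distribution. Unlike \cite{zhu}, we take sizes to be known and allow holding. Proposition \ref{pro:het} relaxes the first point, and Section \ref{sec:cmp} shows that the second is necessary. Under AS-3, every non-preemptive schedule is feasible.

\subsection{Problem Formulation}

The latency of a task is the time from its generation to its completion. Let $F$ be the sum of all latencies, so that $F/T$ is the long-term average.

Let $\OPT_m$ be the least total latency on $m$ helpers when the input is known in advance and preemption and migration are free. Let $\OPT_m^{\rm np}$ be the offline optimum without preemption. Then $V\le\OPT_m\le\OPT_m^{\rm np}$. We study
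\begin{equation}
R_m(K,P):=\inf_{\text{strategies}}\ \sup_{\text{inputs}}\ \frac{F}{\OPT_m},
\end{equation}
where the infimum is over deterministic online strategies on $K$ helpers. This ratio is non-increasing in $K$, and a single task shows that it is at least one.

\section{Efficient Offloading Algorithm}\label{sec:alg}

\subsection{Task Offloading with Pacing}

Our strategies use two components.

\emph{Pacing.} The task node simulates one preemptive processor of speed $\mu$ under the shortest remaining processing time (SRPT) rule. It holds task $j$ until its simulated completion time $a_j$. Let $F^\mu:=\sum_j(a_j-r_j)$. SRPT minimizes the total latency on one processor \cite{schrage}, and a processor of speed $m$ can emulate $m$ helpers by sharing. Hence
\begin{equation}\label{eq:srpt}
F^m\le\OPT_m .
\end{equation}

\emph{Pools.} A pool is a group of helpers. A task $j$ offered to it sees the least backlog $Q_j$ in the group. It is either refused or appended to a helper with that backlog. The pool has \emph{patience} $c$ if it accepts exactly when $Q_j\le cp_j$. In a \emph{chain} of pools, a refused task is offered at once to the next pool.

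After pacing, the volume that reaches pool $k$ decays exponentially in $k$. That pool can therefore afford exponentially large patience, which shrinks the largest overflowing size by an exponential factor. Thus $k$ pools cover a size range of $2^{\Theta(k^2)}$. Algorithm \ref{alg} implements this idea without knowing $P$ or $T$.

\begin{algorithm}[t]
\caption{PAO (Pace and Offload), with speed $\mu>0$}\label{alg}
\begin{algorithmic}[1]
\State Form pools $1,2,\dots$ of $\lceil\mu\rceil$ helpers each.
\State Simulate SRPT at speed $\mu$, and number the tasks in order of simulated completion.
\For{each task $j$, at time $a_j$}
\State $\bar p_j\gets\max\{p_1,\dots,p_j\}$.
\State Offload to the first pool $k$ with $Q_j\le 2^{k/2}p_j+\bar p_j/j^2$.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Performance Analysis}

Define
\begin{equation}
S_m:=\sum_{q=1}^m\frac1{\ln(1+1/q)},\qquad \kappa_m:=\sqrt{2S_m}.
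\end{equation}
Since $q<1/\ln(1+1/q)<q+\frac12$, we have $m<\kappa_m<m+1$.

\begin{pro}[Main result]\label{pro:main}
Fix an integer $m\ge1$ and $\varepsilon\in(0,1)$. There is $c>0$ such that the following hold for all sufficiently large $P$.

(a) If $K\ge(1+\varepsilon)\kappa_m\sqrt{\ln P}$, then
\[R_m(K,P)\le1+(3m+4)(\ln P)^{-1/8}.\]

(b) If $K\le(1-\varepsilon)\kappa_m\sqrt{\ln P}$, then
\[R_m(K,P)\ge\exp\big(c\sqrt{\ln P}\big).\]
Part (b) holds even for inputs with exactly one task per slot, for a suitable slot length.
\end{pro}

The proof is in Sections \ref{app:frame}--\ref{app:low}. For $m=1$ the threshold is $\sqrt{2\log_2P}$. The strategy for (a) adds a frame-based scheduler to pacing and pools. PAO alone attains the optimal order, as we show next.

Call a stream of tasks with times $a_j$ \emph{$\mu$-paced} if every nonempty set $\mathcal A$ of its tasks with times in an interval $[u,v]$ satisfies
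\begin{equation}\label{eq:paced}
V(\mathcal A)\le\mu(v-u)+\max_{j\in\mathcal A}p_j .
\end{equation}
Every substream of a $\mu$-paced stream is $\mu$-paced.

\begin{lem}\label{lem:pace}
The completion times of SRPT at speed $\mu$ form a $\mu$-paced stream.
\end{lem}
\begin{proof}
Let $j_1,\dots,j_k$ be the tasks of $\mathcal A$ that were served before $u$, in order of first service. If there are none, $V(\mathcal A)\le\mu(v-u)$. When $j_{i+1}$ was first served, $j_i$ was unfinished, so its remaining size was at least $p_{j_{i+1}}$. It was not served again before $j_{i+1}$ finished. Its remaining size at $u$ is therefore still at least $p_{j_{i+1}}$. So at least $V(\mathcal A)-p_{j_1}$ work is done in $[u,v]$.
\end{proof}

\begin{lem}\label{lem:pool}
Offer a $\mu$-paced stream to a pool of $M\ge\mu$ helpers with any acceptance rule.

(a) If all tasks offered before $j$ have size at most $x$, then $Q_j\le x$.

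(b) If $Q_j>cp_j$ for every refused task, the refused volume is at most $(\mu+1/c)/M$ times the accepted volume.
\end{lem}
\begin{proof}
(a) Until $j$ is offered, any two backlogs differ by at most $x$. Suppose $Q_j>0$, and let $j'$ be the last accepted task before $j$ that found an idle helper. Just before $j'$ was appended, the total backlog was at most $(M-1)x$. All helpers are busy from then until $j$ is offered. By \eqref{eq:paced}, the volume added in this period, including $j'$, is at most $\mu(a_j-a_{j'})+x$. Thus $j$ sees a total backlog of at most $Mx$.

(b) Consider the maximal intervals $[u,v)$ in which all helpers are busy. Their total length is at most the accepted volume divided by $M$. Each refused task is offered in such an interval and has $cp_j<Q_j\le v-u$. By \eqref{eq:paced}, the volume refused in that interval is at most $(\mu+1/c)(v-u)$.
\end{proof}

Apply (a) repeatedly along a chain of such pools with patiences $c_1,c_2,\dots$. A task refused by the first $k$ pools then satisfies
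\begin{equation}\label{eq:shrink}
p_j<P/(c_1c_2\cdots c_k).
\end{equation}

\begin{pro}\label{pro:pao}
Let $\Delta:=\min\{P,T^2\}$. PAO uses at most $\lceil\mu\rceil(1+\lceil2\sqrt{\log_2\Delta}\rceil)$ helpers and has $F\le F^\mu+11V$. In particular, $\mu=m$ gives $F\le12\,\OPT_m$.
\end{pro}
\begin{proof}
By Lemma \ref{lem:pool}(a) and induction on $k$, the tasks numbered at most $j$ that reach pool $k$ have size at most $\bar p_j2^{-k(k-1)/4}$. The same bound holds for $Q_j$ in that pool. So pool $k$ refuses nothing once $2^{k(k-1)/4}\ge\Delta$, which gives the number of helpers.

Let $V_k$ be the volume refused by pool $k$, with $V_0=V$. Lemma \ref{lem:pool}(b) gives $V_k\le2(V_{k-1}-V_k)$, so $V_k\le(2/3)^kV$. Summation by parts yields
\begin{align*}
\sum_{k\ge1}2^{k/2}(V_{k-1}-V_k)&=\sqrt2V+(\sqrt2-1)\sum_{k\ge1}2^{k/2}V_k\\
&\le8.3V.
\end{align*}
The terms $\bar p_j/j^2$ add at most $1.7V$ to the waiting time, and processing adds $V$. Now use \eqref{eq:srpt}.
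\end{proof}

Neither randomization nor a non-preemptive benchmark changes the order.

\begin{pro}\label{pro:rand}
Let $h:=\lfloor16K/m\rfloor+1$. For every randomized online strategy on $K$ helpers, some fixed input has
\[\mathbb E[F]\ge\frac{P^{1/h}}{64\,h^2\,4^h}\,\OPT_m^{\rm np}.\]
Hence, for large $P$, a constant ratio requires $K=\Omega(m\sqrt{\log P})$, uniformly in $m$.
\end{pro}

The proof is in Section \ref{app:rand}. For $m=1$ we also obtain the whole tradeoff up to a polynomial in $K$. It shows an exponential gain over the ratio $P^{1/K}$ of \cite{evs}.

\begin{pro}\label{pro:one}
Let $Y:=1+P^{1/K}2^{-K/2}$. There is an absolute constant $c>0$ such that $cY/K^5\le R_1(K,P)\le8KY$ for all $K$ and $P$.
\end{pro}
\begin{proof}
Pace at speed one and use a chain of $K$ single helpers with $c_k=2^kY$. By \eqref{eq:shrink}, every task is accepted. Lemma \ref{lem:pool}(b) gives $V_k\le\frac12(1+2^{-k})V_{k-1}$, so $V_k\le e2^{-k}V$. Hence $F\le F^1+V+2eKYV\le8KY\,\OPT_1$. The lower bound is proved at the end of Section \ref{app:low}.
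\end{proof}

Finally, suppose there are several node types, and the size $p_j(i)$ of task $j$ on type $i$ is unknown. At time $r_j$ we receive only estimates $\hat p_j(i)\in[1,P]$ with $\hat p_j(i)/\sigma\le p_j(i)\le\hat p_j(i)$, for a known $\sigma\ge1$. This covers known data lengths whose per-bit times change arbitrarily often within a known range of ratio $\sigma$.

\begin{pro}\label{pro:het}
In this setting, an online strategy with $\lceil2\sigma\rceil(1+\lceil2\sqrt{\log_2\Delta}\rceil)$ helpers of each type has $F=O(\sigma)F^*$. Here $F^*$ is the offline preemptive, non-migratory optimum with one helper of each type.
\end{pro}
\begin{proof}
Anand, Garg and Kumar \cite{agk} give an online preemptive algorithm for unrelated machines that assigns each task on arrival. At speed two, its total latency is at most an absolute constant times the unit-speed preemptive, non-migratory optimum. Simulate it on the sizes $\hat p_j(i)/\sigma\le p_j(i)$. Its cost is $O(F^*)$.

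Pass the tasks it assigns to type $i$ to a copy of PAO with $\mu=2\sigma$, computing all sizes and backlogs from the estimates. Optimality of SRPT gives $\sum_iF_i^{2\sigma}=O(F^*)$. The estimated volume on type $i$ is at most $2\sigma F_i^{2\sigma}$. True FIFO completions are no later than the estimated ones, so Proposition \ref{pro:pao} gives $F\le(1+22\sigma)\sum_iF_i^{2\sigma}$.
\end{proof}

\section{Comparison with Greedy and Round-Robin}\label{sec:cmp}

We now compare, analytically, with strategies that do not hold tasks. The \emph{greedy} strategy sends each task to a helper of least backlog, and so solves the myopic problem of \cite{zhu} exactly. Part (c) below is the size classification of \cite{pstw}, included for completeness.

\begin{pro}\label{pro:imm}
Suppose each task must join a FIFO queue when it is generated.

(a) For $K\ge m$, greedy has $F\ge\frac{m^2P}{64K^2}\OPT_m^{\rm np}$ on some input.

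(b) Every strategy, even one that knows the future, has $F\ge\frac{m\log_4P}{8K}\OPT_m^{\rm np}$ on some input.

(c) Round-robin on $2m$ separate helpers for each size class $[2^i,2^{i+1})$ has $F\le2\,\OPT_m$.
\end{pro}
\begin{proof}
In (a) and (b) we may assume that the stated factor exceeds one. We generate one task per slot of length $1/m$.

(a) Here $P>64$ and $K/m<P/4$. Generate $K$ tasks of size $P$ and then $\lfloor mP/4\rfloor$ tasks of size one. All appear by time $P/2$. Greedy blocks every helper until time $P$, so $F\ge mP^2/16$. The benchmark runs the small tasks at once and the large ones from time $P$ on. Its cost is at most $mP/4+3K^2P/m\le4K^2P/m$.

(b) Let $h=1+\lfloor\log_4P\rfloor$. For $i=1,\dots,h$ in turn, generate $m2^i$ tasks of size $4^{h-i}$. If a helper receives $y_i2^i$ tasks of group $i$, their completion times sum to at least
\[4^h\Big(\sum_i\frac{y_i^2}2+\sum_{i<l}2^{l-i}y_iy_l\Big)\ge\frac{4^h}2\Big(\sum_iy_i\Big)^2.\]
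By Cauchy--Schwarz, the sum over helpers is at least $4^h(mh)^2/(2K)$. The benchmark waits until time $2^{h+1}$ and serves the smallest tasks first. It finishes group $i$ by time $4^{h+1}2^{-i}$, so its completion times sum to at most $mh4^{h+1}$. The ratio of the two sums is at least $mh/(8K)>1$. Subtracting $\sum_jr_j$ from both only increases it.

(c) Round the sizes in a class down to $2^i$ and serve them in FIFO order on one processor of speed $m$. This is optimal for equal sizes, so its cost is at most the share of that class in $\OPT_m$. Its completions are at least $2^i/m$ apart. Each task could therefore start on its round-robin helper at its simulated completion time, and it actually starts no later. Thus $F\le\OPT_m+V$.
\end{proof}

\section{Conclusion}\label{sec:con}

For identical helpers and known sizes, a constant latency ratio takes $\Omega(m\sqrt P)$ helpers under the myopic rule, $\Theta(m\log P)$ under immediate offloading, and $\Theta(m\sqrt{\log P})$ when tasks may be held. In the last case, for fixed $m$, the best deterministic ratio against the preemptive optimum falls from unbounded to $1+o(1)$ at $\kappa_m\sqrt{\ln P}$ helpers. For randomized strategies and for the non-preemptive benchmark we have found the order but not the constant. Learning node speeds for which no bounded-error estimate is available is not addressed here.

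\section{Appendix}

Symbols introduced in a subsection are local to it.

\subsection{The Frame Scheduler}\label{app:frame}

Fix $m$ and a real $\nu\in(m,m+1)$. For $0\le n\le m+1$ and $1\le q\le m+1$, put
\[g(n):=\frac{\nu+1}{\nu+1-n},\qquad e_q:=\ln\frac{g(q)}{g(q-1)}.\]
Let $S(\nu):=\sum_{q=1}^{m+1}1/e_q$. Since $e_q=\ln(1+1/(\nu+1-q))$, we have $S(\nu)\to S_m$ as $\nu\downarrow m$.

\begin{lem}\label{lem:frame}
For large $P$, there is an online strategy on $\sqrt{2S(\nu)L}+o(\sqrt L)$ helpers that serves every $m$-paced stream of volume $V$ with total latency at most $\lceil L\rceil^8V$. Latencies here are measured from the times $a_j$.
\end{lem}

\begin{proof}
Implied constants depend only on $m$ and $\nu$. Let $B:=\lceil L\rceil$, and for $i\ge0$ let
\[x_i:=PB^{3-3i},\qquad f_i:=Bx_i,\qquad w_i:=B^2x_i.\]
A task has \emph{class} $i$ if its size lies in $(x_{i+1},x_i]$. The classes are $1,\dots,H$, where $H$ is the largest index with $x_H\ge1$. Note that $H\le1+L/(3\ln B)=o(B)$. The \emph{$i$-frames} are the intervals $[kf_i,(k+1)f_i)$ for integers $k\ge0$. Each $(i-1)$-frame is a union of $i$-frames.

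The task node keeps buffers $1,\dots,H$ and follows three rules. Simultaneous events are handled in the order listed.
\begin{itemize}
\item \emph{Flush.} At the end of each $(i-1)$-frame, move the contents of buffer $i$ to the side system of Step 5.
\item \emph{Serve.} At the start of each $i$-frame, let $W$ be the volume in buffer $i$. Take $n_i:=\lfloor W/w_i\rfloor$ free helpers for this frame. Load each with buffered tasks of total size in $[f_i-x_i,f_i]$.
\item \emph{Route.} Let $G_i(t):=\prod_{k\le i}g(n_k(t))$, with $G_0=1$. The buffers \emph{open} at time $t$ are $i_1=1<i_2<\cdots$, where $i_{k+1}$ is the least $i\in(i_k,H]$, if any, with
\begin{equation}\label{eq:open}
x_i\le x_{i_k}/G_{i_k-1}(t).
\end{equation}
A task $j$ enters the open buffer $\iota(j)$ of largest index not exceeding its class.
\end{itemize}

\emph{Step 1: the rules are well defined.} Buffer $i$ holds only sizes at most $x_i$, and $W\ge n_if_i$, so the loading is possible. In a given $i$-frame, let $bf_i$ be the volume routed to buffer $i$, and $sf_i$ the volume routed to buffers of larger index. By \eqref{eq:paced},
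\begin{equation}\label{eq:bs}
b+s\le m+1/B.
\end{equation}
Take $B\ge m+2$. In one frame, $W$ grows by at most $w_i$. If $n_i=m+1$ it does not grow, since $(m+1)(1-1/B)\ge m+1/B$. By induction, $W<(m+2)w_i$ and $n_i\le m+1$ at all times.

\emph{Step 2: number of helpers.} Whether buffer $i$ is open depends only on $n_1,\dots,n_{i-2}$, so it does not change during an $(i-1)$-frame. The buffer starts each such frame empty. Hence a closed buffer has $n_i=0$.

Fix a time, with open buffers $i_1<\dots<i_h$. Multiply \eqref{eq:open} over $k<h$ and use $x_1/x_{i_h}\le P$ to get
\[L\ge\sum_{l\le h-2}(h-1-l)\ln g(n_{i_l}).\]
Let $N_q$ count the indices $l\le h-2$ with $n_{i_l}\ge q$. We have $\ln g(n)=\sum_{q\le n}e_q$, and the weights $h-1-l$ are distinct positive integers. So $L\ge\sum_qe_qN_q^2/2$. By Cauchy--Schwarz, the number of helpers in use is at most
\[\sum_qN_q+2(m+1)\le\sqrt{2S(\nu)L}+2(m+1).\]

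\emph{Step 3: a weighted volume bound.} We claim that
\begin{equation}\label{eq:E}
E_i:=\sum_{j:\,\iota(j)\ge i}p_j\,G_{i-1}(a_j)\le V\quad\text{for all }i.
\end{equation}
Fix $i$, let $\lambda:=(m+\nu)/2$, and define
\[\psi(y):=\frac{\lambda}{\nu+1-\min\{y,m+1\}},\]
\[\phi(W):=\int_0^W\psi(z/w_i)\,dz.\]
The function $\psi$ is positive, non-decreasing, bounded and Lipschitz. Consider an $i$-frame with $n_i=n$. Let $W$ be the buffer volume before loading, and $W'$ the volume at the end of the frame before any flush. We show that, for large $B$,
\begin{equation}\label{eq:drift}
(g(n)-1)s-b+\frac{\phi(W')-\phi(W)}{f_i}\le0.
\end{equation}

If $n=0$, then $W'=W+bf_i$ and $W'/w_i\le1+O(1/B)$. Since $\psi(1)=\lambda/\nu<1$, we have $\psi\le1$ on $[0,W'/w_i]$, and \eqref{eq:drift} follows.

If $n\ge1$, then $(W'-W)/f_i=b-n+O(1/B)$ and $|W'-W|/w_i=O(1/B)$. With $\psi_0:=\psi(W/w_i)$, the left side of \eqref{eq:drift} equals $\Lambda(s,b)+O(1/B)$, where
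\[\Lambda(s,b):=\frac{ns}{\nu+1-n}-b+\psi_0(b-n).\]
We have $\psi_0\ge\lambda/(\nu+1-n)$. For $n<m$ we also have $\psi_0(m-n)\le\lambda(m-n)/(\nu-n)\le\lambda m/\nu$. Therefore
\begin{gather*}
\Lambda(0,0)\le-\lambda/\nu,\qquad \Lambda(m,0)\le-(\lambda-m)/\nu,\\
\Lambda(0,m)\le-m(1-\lambda/\nu).
\end{gather*}
The affine function $\Lambda$ is thus at most a negative constant on the triangle with these three vertices. Its coefficients are bounded, and by \eqref{eq:bs} the point $(s,b)$ is within $1/B$ of the triangle. This proves \eqref{eq:drift}.

Sum \eqref{eq:drift} over the $i$-frames of one $(i-1)$-frame. The buffer starts empty and $\phi\ge0$, so $\sum g(n)s\le\sum(s+b)$. Multiply by $f_iG_{i-1}$, which is constant on that $(i-1)$-frame, and sum over all such frames. This gives $E_{i+1}\le E_i$. Since $E_1=V$, \eqref{eq:E} follows.

\emph{Step 4: time in the buffers.} A task with $\iota(j)=i$ is completed or flushed within time $f_{i-1}=B^4x_i$. By the routing rule, its class $i'$ satisfies $x_{i'}\ge x_i/G_{i-1}(a_j)$. Also $p_j>x_{i'}/B^3$. Hence $f_{i-1}\le B^7p_jG_{i-1}(a_j)$, and \eqref{eq:E} gives
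\begin{equation}\label{eq:delay}
\sum_jf_{\iota(j)-1}\le HB^7V.
\end{equation}

\emph{Step 5: the side system.} A flush of buffer $i$ has volume below $(m+2)w_i=(m+2)f_{i-1}/B^2$. Since $H=o(B)$, a processor of speed $1/B$ can give rate $(m+2)/B^2$ to every buffer. It then clears each flush of buffer $i$ within time $f_{i-1}$, before the next one.

Pace the flushed tasks by SRPT at speed $1/B$. By optimality of SRPT and \eqref{eq:delay}, this adds at most $HB^7V$ to the latency. Offer the resulting stream to a chain of single helpers with $c_k=B^{(k+1)/2}$. By \eqref{eq:shrink}, the first $\lceil2\sqrt{L/\ln B}\rceil=o(\sqrt L)$ of them accept everything. By Lemma \ref{lem:pool}(b), the volume reaching the $k$-th is at most $(2/B)^{k-1}V$. For $B\ge16$, the waiting times in the chain thus sum to at most $2BV$.

The total latency is at most $(2HB^7+2B+1)V\le B^8V$.
\end{proof}

\subsection{Proof of Proposition \ref{pro:main}(a)}\label{app:up}

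Choose $\nu$ in Lemma \ref{lem:frame} with $\sqrt{2S(\nu)}<(1+\varepsilon)\kappa_m$. Let $z:=\lceil L^{1/8}\rceil$ and $B:=\lceil L\rceil$. The strategy has three stages.
\begin{enumerate}
\item Offer each task, when generated, to a pool of $z^3$ helpers with patience $1/z$. Let $\mathcal J$ be the refused set.
\item Pace $\mathcal J$ at speed $m$. Offer it to a chain of $\lceil20\ln B\rceil$ pools, each with $m$ helpers and patience one.
\item Serve the remaining tasks by Lemma \ref{lem:frame}.
\end{enumerate}
The first two stages use $o(\sqrt L)$ helpers, so $K$ helpers suffice for large $P$.

Let $F_j^*\ge p_j$ be the latency of task $j$ in a schedule attaining $\OPT_m$. We first bound $V(\mathcal J)$. The maximal intervals $[u,v)$ in which the whole first pool is busy have total length at most $V/z^3$. For $j\in\mathcal J$, one of them contains $[r_j,r_j+p_j/z]$. If also $F_j^*\le zp_j$, the optimal schedule processes $j$ within $[u,u+z^2(v-u)]$. These tasks therefore have volume at most $mV/z$. The tasks with $F_j^*>zp_j$ have volume at most $\OPT_m/z$. Hence
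\[V(\mathcal J)\le(m+1)\OPT_m/z.\]

A task outside $\mathcal J$ has latency at most $(1+1/z)F_j^*$. As in \eqref{eq:srpt}, pacing $\mathcal J$ costs at most $\sum_{j\in\mathcal J}F_j^*$. The tasks accepted in Stage 2 then need total time at most $2V(\mathcal J)$. By Lemma \ref{lem:pool}(b), the volume entering Stage 3 is at most $(2/3)^{20\ln B}V(\mathcal J)\le B^{-8}V(\mathcal J)$. That stage thus costs at most $V(\mathcal J)$. Altogether,
\[F\le\Big(1+\frac1z\Big)\OPT_m+3V(\mathcal J)\le\Big(1+\frac{3m+4}z\Big)\OPT_m.\]
This proves (a). \hfill$\square$

\subsection{Proof of Proposition \ref{pro:main}(b)}\label{app:low}

For $0\le n\le m$ let $\gamma(n):=(m+1)/(m+1-n)$, and let $\beta:=1+1/m$. Then $\gamma(n)/\gamma(n-1)\ge\beta$ for $n\ge1$. The adversary will block $n$ more helpers with tasks of one size, while keeping about a fraction $1/\gamma(n)$ of the time for smaller sizes.

\begin{lem}\label{lem:game}
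Let $n_1,\dots,n_h\in\{1,\dots,m\}$ have sum greater than $K$. Put $\Gamma_i:=\prod_{l\le i}\gamma(n_l)$, $\Gamma_0:=1$ and $B:=10mh$. Suppose $Z\ge B^2(m+K)$ and
\begin{equation}\label{eq:range}
mB^2\prod_{i=2}^h(2Z\Gamma_{i-1})\le P.
\end{equation}
Then every deterministic strategy on $K$ helpers has $F\ge Z\,\OPT_m/(15KB^4)$ on some input with one task per slot.
\end{lem}

\begin{proof}
\emph{The input.} Slots have length $B$. Let $k_i:=n_1+\dots+n_i$, with $k_0=0$, and set
\[D_i:=\lceil Z\Gamma_{i-1}\rceil,\quad \ell_h:=mB,\quad \ell_{i-1}:=(D_i+B)\ell_i.\]
A \emph{level-$i$ task} has size $(B-1)\ell_i$. Since $D_i+B\le2Z\Gamma_{i-1}$, this is at most $P$ by \eqref{eq:range}.

An \emph{$(i,k)$-game} occupies an interval of length $\ell_{i-1}$, throughout which $k\ge k_{i-1}$ helpers run tasks started earlier. It has $D_i$ \emph{active} steps followed by $B$ \emph{idle} steps, all of length $\ell_i$. Put $d:=k_i-k\le n_i$. At the start of an active step, let $n$ count the level-$i$ tasks of this game that started strictly earlier and run throughout the step.
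\begin{itemize}
\item If $n\ge d$, the step holds an $(i+1,k+n)$-game.
\item Otherwise the step is \emph{free}. In every $B$-th free step of the game, the first $m$ slots each generate a level-$i$ task. These tasks form a \emph{batch}.
\end{itemize}
Since $k+n\le K<k_h$, a level-$h$ game has no subgames. The input is the $(1,0)$-game on $[0,\ell_0)$, with a task of size one in every other slot.

\emph{The benchmark.} Reserve the first time unit of each slot for its size-one task, if any. In the remaining time, run each batch on the $m$ helpers during the next $B$ free or idle steps of its game. These steps exist, and they are disjoint for different batches. At most $2mh+1\le0.3B$ tasks are pending at once, and all finish by $\ell_0$. Thus $\OPT_m\le0.3B\ell_0$.

\emph{The online cost.} Let $C:=Z/(24KB^3)$ and $\theta:=1-5m/B=1-1/(2h)$. We show by downward induction on $i$ that the tasks of an $(i,k)$-game and its subgames have total latency at least
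\begin{equation}\label{eq:claim}
C\,\theta^{h-i}\,\Gamma_{i-1}\,\beta^{k-k_{i-1}}\,\ell_{i-1}.
\end{equation}
Write $D=D_i$. Since $D\ge B^2$, we have $D\ell_i\ge(1-1/B)\ell_{i-1}$.

If $d\le0$, then $i<h$ and every active step holds an $(i+1,k)$-game. Now \eqref{eq:claim} follows from the induction hypothesis and $\gamma(n_i)\ge\beta^{n_i}$.

Let $d\ge1$. Then $k-k_{i-1}=n_i-d<m$, so $\beta^{k-k_{i-1}}<3$. Let $y$ count the level-$i$ tasks of the game not started by the end of its active steps. If $y\ge D/B^2$, their latencies sum to at least
\[\frac{(B-1)\ell_iy^2}{2K}\ge\frac{\ell_iD^2}{4KB^3}\ge3C\,\Gamma_{i-1}\ell_{i-1},\]
which proves \eqref{eq:claim}.

Otherwise, let $D'$ be the number of free steps. At least $mD'/B-m-K-D/B^2$ level-$i$ tasks of the game finish during the active steps. Each is counted in $n$ in at least $B-2$ steps. Using $D\ge B^2(m+K)$, we get
\[\sum_{\rm active}n\ge mD'-(2m+2)D/B.\]
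Free steps have $n\le d-1$, and $m+1-d\ge1$. So the $D-D'$ steps with subgames satisfy
\[\sum_{\rm subgames}(m+1+n-d)\ge(m+1-d)D\Big(1-\frac{4m}B\Big).\]
Divide by $m+1$ and use $\beta^{n-d}\ge1+(n-d)/(m+1)$ to obtain
\[\sum_{\rm subgames}\beta^{n-d}\ge\Big(1-\frac{4m}B\Big)\frac D{\gamma(d)}.\]
In particular a subgame exists, so $i<h$. The exponent of $\beta$ in \eqref{eq:claim} for a subgame is $k+n-k_i=n-d$. Summing the induction hypothesis and using $\gamma(n_i)/\gamma(d)\ge\beta^{n_i-d}$ gives \eqref{eq:claim}.

At the root, $F\ge C\theta^{h-1}\ell_0\ge C\ell_0/2$. Dividing by $0.3B\ell_0$ proves the lemma.
\end{proof}

To prove Proposition \ref{pro:main}(b), we may take $K=\lfloor(1-\varepsilon)\kappa_m\sqrt L\rfloor$. For $1\le q\le m$ let $e_q:=\ln(\gamma(q)/\gamma(q-1))$. These numbers increase with $q$, and $\sum_q1/e_q=S_m$. Set
\[N_q:=\Big\lceil\frac{K+1}{S_me_q}\Big\rceil,\quad h:=N_1,\quad n_i:=|\{q:N_q>h-i\}|.\]
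Then $1\le n_i\le m$, $\sum_in_i=\sum_qN_q>K$ and $h=\Theta(\sqrt L)$. Moreover,
\begin{align*}
\sum_{i=2}^h\ln\Gamma_{i-1}&=\sum_{i=1}^h(h-i)\ln\gamma(n_i)=\sum_qe_q\binom{N_q}2\\
&=\frac{K^2}{2S_m}+O(K)\le(1-\varepsilon)L+O(\sqrt L).
\end{align*}
For large $P$, the choice $2Z=\exp(\varepsilon L/(2h))$ meets both conditions of Lemma \ref{lem:game}. Since $KB^4$ is polynomial in $L$, part (b) follows. \hfill$\square$

For the lower bound in Proposition \ref{pro:one}, take $m=1$, $h=K+1$, all $n_i=1$, and $2Z=(P/B^2)^{1/K}2^{-(K+1)/2}$. Then \eqref{eq:range} holds. Also $Z=\Theta(Y-1)$, since $B^{2/K}\le400$. If $Z\ge B^2(K+1)$, Lemma \ref{lem:game} gives the ratio $\Omega(Y/K^5)$. Otherwise $Y=O(K^3)$, and $R_1\ge1$ suffices. \hfill$\square$

\subsection{Proof of Proposition \ref{pro:rand}}\label{app:rand}

We may assume $P^{1/h}\ge8$, since otherwise the stated factor is below one. Choose an even $D$ with $P^{1/h}/2\le D\le P^{1/h}-2$. Let $\ell_i:=(D+2)^{h-i}$. Level-$i$ tasks have size $2\ell_i$.

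For $i\le h$, a level-$i$ game has $D$ active steps and then two idle steps, each of length $\ell_i$. Each active step holds a level-$(i+1)$ game with probability $1/2$, independently. Level-$(h+1)$ games generate nothing. Group the steps into consecutive pairs. At the end of each active pair without a subgame, generate $m$ level-$i$ tasks. The input is one level-$1$ game, drawn independently of the strategy.

The benchmark runs each batch in the next pair of its game without a subgame. At most $mh$ tasks are pending at once, so $\OPT_m^{\rm np}\le mh\ell_0$.

For an interval, let $k$ count the tasks that started strictly before it and run throughout it. Let $M_i=(D/2)^{i-1}$ be the expected number of level-$i$ games. Let $M_iA_i$ be the expected sum of $k$ over these games, so $0\le A_i\le K$. The expected number of level-$i$ tasks is $M_imD/8$.

Call a level-$i$ task \emph{early} if it starts strictly before the last active step of its game, and \emph{late} otherwise. An early task contributes to $k$ for some active step of its game, in addition to the tasks counted for the game itself. The coin of a step is independent of the existence of that step and of its value of $k$. Hence
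\[M_{i+1}A_{i+1}\ge\tfrac12\big(DM_iA_i+\mathbb E[\#\text{early level-$i$ tasks}]\big).\]
If the expected number of late level-$i$ tasks is at most $M_imD/16$, then $A_{i+1}\ge A_i+m/16$. Since $hm/16>K$, that expected number exceeds $M_imD/16$ for some $i\le h$.

Suppose a game at this level has $y$ late tasks. They are generated at most $\ell_i$ after its last active step begins. The $r$-th to finish does so at least $2\lceil r/K\rceil\ell_i$ after that step begins. Their latencies therefore sum to at least $\ell_iy^2/(2K)$. By Cauchy--Schwarz and $M_i\ell_iD\ge4^{-h}\ell_0$,
\[\mathbb E[F]\ge\frac{\ell_iM_i}{2K}\Big(\frac{mD}{16}\Big)^2\ge\frac{m^2D\,\ell_0}{512K\,4^h}.\]
Some fixed input attains at least this expectation. Divide by $mh\ell_0$ and use $K<mh/16$ and $D\ge P^{1/h}/2$. \hfill$\square$

\begin{thebibliography}{12}
\bibitem{zhu} Z. Zhu, T. Liu, S. Jin, and X. Luo, ``Learn and pick right nodes to offload,'' arXiv:1804.08416, 2018.
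\bibitem{choudhury} T. Choudhury, G. Joshi, W. Wang, and S. Shakkottai, ``Job dispatching policies for queueing systems with unknown service rates,'' in \emph{Proc. ACM MobiHoc}, 2021.
\bibitem{yang} Z. Yang, R. Srikant, and L. Ying, ``Learning while scheduling in multi-server systems with unknown statistics: MaxWeight with discounted UCB,'' arXiv:2209.01126, 2022.
\bibitem{geng} Y. Geng, E. Sun, Z. Yang, and Y. Zhang, ``Online flow time minimization: Tight bounds for non-preemptive algorithms,'' arXiv:2511.03485, 2025.
\bibitem{lucarelli} G. Lucarelli, B. Moseley, N. K. Thang, A. Srivastav, and D. Trystram, ``Online non-preemptive scheduling on unrelated machines with rejections,'' arXiv:1802.10309, 2018.
\bibitem{pstw} C. A. Phillips, C. Stein, E. Torng, and J. Wein, ``Optimal time-critical scheduling via resource augmentation,'' \emph{Algorithmica}, vol. 32, 2002. Conference version in \emph{Proc. ACM STOC}, 1997.
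\bibitem{evs} L. Epstein and R. van Stee, ``Optimal on-line flow time with resource augmentation,'' \emph{Discrete Appl. Math.}, vol. 154, pp. 611--621, 2006.
\bibitem{psw} C. Phillips, C. Stein, and J. Wein, ``Minimizing average completion time in the presence of release dates,'' \emph{Math. Program.}, vol. 82, 1998.
\bibitem{cmns} C. Chekuri, R. Motwani, B. Natarajan, and C. Stein, ``Approximation techniques for average completion time scheduling,'' \emph{SIAM J. Comput.}, vol. 31, 2001.
\bibitem{jn} F. John and L. Nirenberg, ``On functions of bounded mean oscillation,'' \emph{Comm. Pure Appl. Math.}, vol. 14, 1961.
\bibitem{schrage} L. Schrage, ``A proof of the optimality of the shortest remaining processing time discipline,'' \emph{Oper. Res.}, vol. 16, 1968.
\bibitem{agk} S. Anand, N. Garg, and A. Kumar, ``Resource augmentation for weighted flow-time explained by dual fitting,'' in \emph{Proc. ACM-SIAM SODA}, 2012, pp. 1228--1241.
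\end{thebibliography}

\end{document}
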